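\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hmin}{\mathcal{H}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\OT}{\mathsf{OT}}
\newcommand{\EBC}{\mathsf{EBC}}
\newcommand{\CBC}{\mathsf{CBC}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
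\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bg}{\boldsymbol\gamma}
\renewcommand{\d}{\,\mathrm{d}}

\title{Sparse and Sampled Wasserstein Barycenters\\ from Fixed-Reference Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a discrete measure must be in order to reach a given value of
the Wasserstein barycenter objective, and we answer in terms of the plan
densities of the fixed-reference entropic model. Our main result is an exact,
dimension-free sparsification theorem. Any $p$ transport plans with a common
target are the average of plans that have the same sources and a common
discrete target of mean Shannon entropy at most
$\I+\log p+2\log(1+\I)+O(1)$. Here $\I$ measures the largest of the $p$
log-densities, rather than their sum. No such representation has mean entropy
below $\I-1$, and the term $\log p$ is necessary. This determines, up to
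logarithmic terms, the least entropy of a barycenter at every cost level, for
all inputs and continuous costs on compact metric spaces. We also study
supports formed by $m$ samples from the reference measure. For fixed $p$, they
compete with all plans of density at most $K$ up to an error of order $K/m$,
apart from logarithms, even without regularization. This order is optimal. For
product data we obtain the exact number of samples, on the exponential scale,
at which the sampled problem recovers the fixed-reference value.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Wasserstein barycenter of probability measures $\nu_1,\ldots,\nu_p$ is a
measure to which all of them can be transported at the least weighted cost
\cite{AC}. In computations it is usually replaced by a discrete measure, and
one would like to know how large that measure has to be. Covering the space
gives bounds that grow exponentially with its dimension. If $\nu_i$ has $n_i$
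atoms, then $\sum_in_i-p+1$ atoms suffice \cite{ABM}, but this says nothing
about diffuse inputs.

The fixed-reference model of Li, Genevay, Yurochkin, and Solomon \cite{LGYS}
avoids discretization. It selects a measure $\eta$ on the barycenter space and
penalizes the relative entropy of the $i$th plan with respect to
$\nu_i\otimes\eta$. Gamage \cite{G} proved that its dual has continuous
maximizers, which give the densities $q_i$ of the optimal plans. That paper
suggests reading $\eta$ as a sampling distribution. It leaves open how
different references compare and whether sample-based problems converge. We
show that the densities $q_i$ govern both the size of sparse barycenters and
the number of samples needed from $\eta$.

Our main result, Theorem~\ref{thm:main}, concerns an arbitrary tuple of plans
with a common second marginal $\nu$. We write it exactly as an average of
tuples that have the same first marginals and a common discrete second
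marginal. If $\Hmin$ is the least possible mean Shannon entropy of this
discrete marginal, then for every reference $\eta$,
\[
\I_\nu-1\le\Hmin\le\I_\eta+\log p+2\log(1+\I_\eta)+C.
\]
The constant $C$ is absolute. The quantity $\I_\eta$ is the expectation of
$\max_i\log_+q_i$ when the $p$ densities are coupled monotonically at each
point of the barycenter space. Since the representation is exact, no transport
cost is lost, whatever the costs are. For plans with $q_i\le K_i$ and
$\eta=\nu$, we prove the sharp bound $\Hmin\le\log\sum_iK_i+C$. This is an
entropic form of the sparsity theorem of \cite{ABM}, with density bounds in
place of numbers of atoms.

For $p=1$, a bound of this type is the channel simulation theorem of Harsha,
Jain, McAllester, and Radhakrishnan \cite{HJMR}, or the strong functional
representation lemma of Li and El Gamal \cite{LEG}. Applied to each plan
separately, these results produce $p$ different targets. Applied to all sources
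at once, they charge the information that the sources carry jointly about the
target, which can be $p$ times too large. For two memoryless sources, the
larger of two mutual informations appears as an asymptotic rate in the coding
theorem of Saldi, Linder, and Y\"uksel \cite{SLY}. The underlying soft-covering
method \cite{Cuff} matches marginals only approximately, and repairing them
changes the cost. We know of no earlier exact result governed by the largest
information, even for $p=2$.

The proof does not use a random codebook. We choose the representation that
minimizes the mean of a potential function. If one of its components had too
many small atoms, a spectral argument would give a direction that moves their
weights, preserves all the constraints, and barely changes their conditional
laws. The potential is built to be strictly concave in that direction, which
contradicts minimality. Moving inside a subspace of small codimension is an
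idea from discrepancy theory \cite{BF,LM}.

Our second result, Theorem~\ref{thm:sampling}, replaces $\eta$ by the empirical
measure of $m$ samples. It places the expected value of the sampled problem
between two capacity-constrained barycenter values, of the kind studied in
\cite{KM,Gcap}. At capacity $K$, soft covering gives an error of order
$\sqrt{K/m}$; we obtain $pK\log(eK)/m$. This is an analogue, for infinitely many
constraints, of the sampling bounds for finite-dimensional programs in
\cite{Clarkson,CC}. For product data it leads, by standard arguments, to a
sharp threshold: the logarithm of the number of samples must reach the
\emph{largest} relative entropy of the optimal plans. Related thresholds are
known for importance sampling \cite{CD} and for random codes with one source
\cite{DK}.

Section~\ref{sec:model} fixes the model and proves the lower bound.
Section~\ref{sec:dominated} treats plans with bounded densities, and
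Section~\ref{sec:main} deduces the main theorem. Sampled supports are studied
in Section~\ref{sec:sampling} and the threshold in
Section~\ref{sec:threshold}. Section~\ref{sec:conclusions} records what
remains open.

\section{The Fixed-Reference Model and the Information Profile}
\label{sec:model}

Let $p\ge1$ and let $X_1,\ldots,X_p,Y$ be compact metric spaces. We are given
Borel probability measures $\nu_i\in\P(X_i)$, costs $c_i\in C(X_i\times Y)$,
and weights $\lambda_i>0$ with sum one. Logarithms are natural,
$\log_+=\max(\log,0)$, and $C$ denotes an absolute constant that may change
from line to line.

\subsection{The Barycenter Problem}

A \emph{tuple} is a family $\bg=(\gamma_1,\ldots,\gamma_p)$ of measures
$\gamma_i\in\P(X_i\times Y)$ with a common second marginal $\nu$. It is
\emph{feasible} if the first marginal of $\gamma_i$ is $\nu_i$ for every $i$.
We write $\gamma_i^y$ for the conditional law of $x$ given $y$ under
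$\gamma_i$. For $\eta\in\P(Y)$ and $\epsilon\ge0$, put
$\xi_i:=\nu_i\otimes\eta$ and
\[
\Cost(\bg):=\sum_{i=1}^p\lambda_i\int c_i\d\gamma_i,
\qquad
\F_{\epsilon,\eta}(\bg):=\Cost(\bg)
+\epsilon\sum_{i=1}^p\lambda_i\KL(\gamma_i\mid\xi_i),
\]
where the last term is omitted if $\epsilon=0$. The fixed-reference value is
\[
\EBC_{\epsilon,\eta}:=
\inf\{\F_{\epsilon,\eta}(\bg):\bg\text{ feasible},\ \gamma_i\ll\xi_i
\text{ for all }i\}.
\]
If $\eta$ has finite support, then $\EBC_{0,\eta}$ is the minimum of the
classical objective $\sum_i\lambda_i\OT_{c_i}(\nu_i,\nu)$ over all $\nu$
carried by that support. Here $\OT_c$ is the optimal transport cost for $c$.
The following result is needed only in Corollaries~\ref{cor:lipschitz}
and~\ref{cor:threshold}.

\begin{theorem}[Optimal Plans; {\cite[Theorems 3.3, 5.3, 6.1 and Corollary 5.4]{G}}]
\label{thm:gamage}
Let $\epsilon>0$, and restrict the spaces to the supports of $\nu_i$ and
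$\eta$. There is a unique optimal tuple $\bg_\epsilon$. Its densities with
respect to $\xi_i$ are $\exp((\phi_i(x)+\psi_i(y)-c_i(x,y))/\epsilon)$ with
continuous $\phi_i,\psi_i$. If every $c_i$ is $L$-Lipschitz in $y$, then every
$\psi_i$ is $2L$-Lipschitz.
\end{theorem}

\subsection{Decompositions and Their Entropy}

The Shannon entropy of $\nu\in\P(Y)$ is
\[
H(\nu):=-\int_Y\log\nu(\{y\})\d\nu(y).
\]
It is infinite unless $\nu$ is purely atomic. It is also the supremum of the
entropies of finite partitions into $\nu$-continuity sets, as one sees by
letting the mesh tend to zero and using Fatou's lemma. Hence $H$ is weakly
lower semicontinuous. For a probability vector $(t_j)$ we have the usual mixing
bound
\begin{equation}\label{eq:mixing}
H\Big(\sum_jt_j\nu^j\Big)\le\sum_jt_jH(\nu^j)+\sum_jt_j\log\frac1{t_j}.
\end{equation}

\begin{definition}[Decomposition]
A \emph{decomposition} of a tuple $\bg$ is a random tuple $\widehat{\bg}$ such
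that, for every $i$, $\E\widehat\gamma_i=\gamma_i$ and $\widehat\gamma_i$ almost
surely has the same first marginal as $\gamma_i$. Its common second marginal is
denoted by $\widehat\nu$. We let $\Hmin(\bg)$ be the infimum of
$\E H(\widehat\nu)$ over all decompositions.
\end{definition}

\begin{definition}[Information Profile]
For a feasible tuple with densities $q_i=\mathrm d\gamma_i/\mathrm d\xi_i$, set
\[
\I_\eta(\bg):=\int_Y\int_0^\infty
\max_i\gamma_i^y\big(\{x:q_i(x,y)>e^t\}\big)\d t\d\nu(y).
\]
If one of the densities does not exist, set $\I_\eta(\bg):=+\infty$.
\end{definition}

A similar profile is used for minimum-entropy couplings in \cite{CKQGK}. For
any random vector $(\mathsf x_1,\ldots,\mathsf x_p,\mathsf y)$ with
$(\mathsf x_i,\mathsf y)\sim\gamma_i$, the profile lies between
$\max_i\E\log_+q_i(\mathsf x_i,\mathsf y)$ and
$\E\max_i\log_+q_i(\mathsf x_i,\mathsf y)$. In particular,
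\begin{equation}\label{eq:profile-kl}
\max_i\KL(\gamma_i\mid\xi_i)\le\I_\eta(\bg)\le
\max_i\KL(\gamma_i\mid\xi_i)
+\Big(\sum_i\Var_{\gamma_i}(\log q_i)\Big)^{1/2}.
\end{equation}

\begin{lemma}[Lower Bound]\label{lem:lower}
Every feasible tuple $\bg$ with second marginal $\nu$ satisfies
$\I_\nu(\bg)\le\Hmin(\bg)+1$.
\end{lemma}

\begin{proof}
Take a decomposition with $\E H(\widehat\nu)<\infty$. Then $\widehat\nu$ is
almost surely purely atomic. For a Borel set $E\subset X_i\times Y$ with
sections $E_y$, the two marginal constraints give
\begin{equation}\label{eq:sections}
\gamma_i(E)=\E\sum_y\widehat\gamma_i(E_y\times\{y\})
\le\E\sum_y\min\{\widehat\nu(\{y\}),\nu_i(E_y)\}.
\end{equation}
A $\nu$-null set is almost surely $\widehat\nu$-null, so \eqref{eq:sections}
shows that $\gamma_i\ll\nu_i\otimes\nu$. Let $q_i$ be the density. By Markov's
inequality, $\nu_i(q_i(\cdot,y)>e^t)\le e^{-t}$ for $\nu$-almost every $y$.
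Therefore, for every Borel set $B\subset Y$,
\[
\int_B\gamma_i^y(q_i>e^t)\d\nu(y)
\le\E\sum_{y\in B}\min\{\widehat\nu(\{y\}),e^{-t}\}.
\]
The right-hand side does not depend on $i$. Partition $Y$ according to the
first index that maximizes $\gamma_i^y(q_i>e^t)$, and add the inequalities for
the parts. The result follows on integrating in $t$, because
$\int_0^\infty\min\{w,e^{-t}\}\d t=w+w\log(1/w)$ for $0<w\le1$.
\end{proof}

\section{Exact Decomposition of Dominated Plans}\label{sec:dominated}

Until Theorem~\ref{thm:dominated}, all spaces are finite. Let $\mu_i$ be a
finite measure on $X_i$ that charges every point, and set
\[
n:=\sum_{i=1}^p\mu_i(X_i).
\]
The norm $\|\cdot\|$ of a function on $X_i$ is that of $L^2(\mu_i)$. The first
lemma says that the weights of many atoms can be moved with only a small
correction to their conditional laws.

\begin{lemma}[Balanced Directions]\label{lem:directions}
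Let $A$ be a finite set with $|A|>16n$. For $y\in A$, let $b_i(\cdot,y)$ be a
probability density with respect to $\mu_i$, bounded by $4$. There are a
Euclidean unit vector $\delta\in\R^A$ and functions $h_i$ on $X_i\times A$,
vanishing wherever $b_i$ does, such that for all $i$, $x$, and $y$,
\begin{equation}\label{eq:balanced}
\int h_i(\cdot,y)\d\mu_i=0,
\qquad
\sum_{y'\in A}\big(\delta(y')b_i(x,y')+h_i(x,y')\big)=0,
\end{equation}
and
\begin{equation}\label{eq:small-correction}
\sum_{i=1}^p\sum_{y\in A}\|h_i(\cdot,y)\|^2\le\frac{64n}{|A|}.
\end{equation}
\end{lemma}

\begin{proof}
Put $B_i(x):=\sum_yb_i(x,y)$. With the convention $0/0=0$, define
\[
P_i(y,y'):=\int\frac{b_i(x,y)b_i(x,y')}{B_i(x)}\d\mu_i(x).
\]
This matrix is positive semidefinite, and $\tr P_i\le4\mu_i(X_i)$. Let $V_i$ be
the span of its eigenvectors with eigenvalue at most $1/2$. The space
$V=\bigcap_iV_i$ has codimension at most $8n$, hence dimension at least
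$|A|/2$. Averaging over an orthonormal basis of $V$, we find a unit vector
$\delta\in V$ with
\[
\sum_i\langle\delta,P_i\delta\rangle\le\frac{8n}{|A|}.
\]
Let $\zeta_i\in V_i$ solve $(I-P_i)\zeta_i=\delta$, and set
\[
\varphi_i(x):=\frac{\sum_yb_i(x,y)\zeta_i(y)}{B_i(x)},
\qquad
h_i(x,y):=b_i(x,y)\big((P_i\zeta_i)(y)-\varphi_i(x)\big).
\]
Then $\int b_i(\cdot,y)\varphi_i\d\mu_i=(P_i\zeta_i)(y)$ and
$\delta b_i+h_i=b_i(\zeta_i-\varphi_i)$. These identities give
\eqref{eq:balanced}. Since $b_i^2\le4b_i$ and
$\int B_i\varphi_i^2\d\mu_i=\langle\zeta_i,P_i\zeta_i\rangle$, we also have
\[
\sum_y\|h_i(\cdot,y)\|^2
\le4\langle\zeta_i,(P_i-P_i^2)\zeta_i\rangle
\le8\langle\delta,P_i\delta\rangle.
\]
Summing over $i$ gives \eqref{eq:small-correction}.
\end{proof}

We now introduce the potential. A \emph{partial tuple} is a family of
nonnegative measures $\gamma_i$ on $X_i\times Y$ with a common second marginal
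$w$ of total mass $W\le1$. Its \emph{column} at $y$ is the family
$g^y=(g_1,\ldots,g_p)$ with $g_i(x)=\gamma_i(x,y)/\mu_i(x)$. All the $g_i$ have
the same integral $w=w(y)$, the mass of the column. Let
\[
f(s):=s+\log(1+s),\qquad s\ge0,
\]
so that $s\le f(s)\le2s$ and $1\le f'\le2$. For a column $g$ of mass $w>0$ and
a number $\tau\ge0$, define
\begin{equation}\label{eq:potential}
\begin{gathered}
N(g,\tau):=\min_{u\in\R^p}
\Big\{\sum_i\frac{(u_i-w)^2}{w}+w\,f\Big(\frac Uw\Big)\Big\},\\
U:=\Big(\tau^2+\sum_i\|(g_i-u_i)_+\|^2\Big)^{1/2}.
\end{gathered}
\end{equation}
Set $N(0,0):=0$. The minimum may be restricted to
$w\le u_i\le\max(w,\max g_i)$. Thus $N$ is continuous where $w>0$, and it is
positively homogeneous of degree one in $(g,\tau)$. We use three further
properties.
\begin{enumerate}
\item[(N1)] $N(g,0)\le N(g,\tau)\le N(g,0)+2\tau$.
\item[(N2)] $N(g,0)=0$ if $g_i\le w$ for every $i$.
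\item[(N3)] If every $\mu_i$ is replaced by $64\mu_i$ and the plans are kept,
then $N(g,0)$ is divided by at least $4$.
\end{enumerate}
The first two are immediate. For (N3), the new column is $g/64$, and we use
$u_i'=w+(u_i-w)/64\ge u_i/64$. This divides the first term in
\eqref{eq:potential} by $64^2$ and divides $U$ by at least $8$. Finally,
$f(s/8)\le f(s)/4$.

Fix $\theta:=2^{-10}$. A column of mass $w>0$ is called \emph{regular} if
$N(g,0)\le\theta w$.

\begin{lemma}[One Round of Sparsification]\label{lem:round}
Every partial tuple, with columns $g^y$ and mass $W$, is the mean of a finitely
valued random partial tuple with the same first marginals, whose columns
$\widehat g^y$ and masses $\widehat w(y)$ satisfy
\begin{gather}
\E\sum_yN(\widehat g^y,0)\le\sum_yN(g^y,0)+18\theta^2W,
\label{eq:round-potential}\\
\sum_{y:\ \widehat g^y\text{ regular}}\widehat w(y)^{3/4}\le Cn^{1/4}
\qquad\text{almost surely}.
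\label{eq:round-count}
\end{gather}
\end{lemma}

\begin{proof}
Let $\tau(w):=\theta^2w\min(1,nw)^{1/4}$ and
\[
\Psi:=\sum_y\big[N\big(g^y,\tau(w(y))\big)-18\tau(w(y))\big].
\]
This is a continuous function on the compact polytope of partial tuples with
the given first marginals; continuity at zero columns follows from homogeneity.
The convex hull of its graph is compact. Hence some finitely valued random
element of the polytope minimizes $\E\Psi$ among those with the given mean.
Comparison with the deterministic choice, together with (N1) and
$\tau(w)\le\theta^2w$, proves \eqref{eq:round-potential}.

Fix a value $\bg$ taken with positive probability, and drop the hats. By
minimality,
\begin{equation}\label{eq:midpoint}
2\Psi(\bg)\le\Psi(\bg+\boldsymbol\beta)+\Psi(\bg-\boldsymbol\beta)
\end{equation}
whenever both $\bg\pm\boldsymbol\beta$ belong to the polytope. For
$0<v\le1/n$, let $A$ be the set of regular columns with mass in $[v/2,v)$. We
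claim that
\begin{equation}\label{eq:dyadic-count}
|A|\le Cn(nv)^{-1/2}.
\end{equation}
We may assume that $|A|>16n$.

\emph{Step 1: the bounded part of a column.} Fix $y\in A$, which we suppress
from the notation, and write $\tau=\tau(w)$. Let $u$ attain the minimum in
$N(g,\tau)$, and put
\[
s_i:=\frac{u_i-w}{w},\qquad r_i:=(g_i-u_i)_+,\qquad
e_i:=\int r_i\d\mu_i,\qquad\alpha_i:=w-e_i.
\]
Regularity and (N1) give $N(g,\tau)\le2\theta w$. Thus
$\sum_is_i^2\le2\theta$ and $\tau\le U\le2\theta w$. Since $U>0$, the objective
is differentiable in $u$, and its first-order condition is
$2s_i=f'(U/w)e_i/U$. Consequently,
\begin{equation}\label{eq:first-order}
0\le e_i\le2s_iU,\qquad w\le u_i\le2w,\qquad\alpha_i\ge w/2.
\end{equation}
The function $b_i:=\min(g_i,u_i)/\alpha_i$ is therefore a probability density
bounded by $4$, and $g_i=\alpha_ib_i+r_i$.

\emph{Step 2: the perturbation.} Apply Lemma~\ref{lem:directions} to these
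densities, and replace each column in $A$ by
\[
g_i(t):=(\alpha_i+t\delta)b_i+r_i+th_i,
\]
where $\delta=\delta(y)$. The perturbation vanishes wherever $g_i$ does. By
\eqref{eq:balanced}, it preserves the first marginals, and the mass of $g_i(t)$
is $w(t):=w+t\delta$ for every $i$. The new partial tuple thus lies in the
polytope for small $|t|$.

In \eqref{eq:potential} we use the trial values
$u_i(t):=u_i(1+t\delta/\alpha_i)$. Since $(\alpha_i+t\delta)b_i\le u_i(t)$, we
have $(g_i(t)-u_i(t))_+\le|r_i+th_i|$. Consider the curve
\[
z(t):=\big(\tau(w(t)),\,r_1+th_1,\ldots,r_p+th_p\big)
\]
in the Hilbert space $\R\oplus\bigoplus_iL^2(\mu_i)$. Then
$N(g(t),\tau(w(t)))\le Q(t)+G(t)$, with equality at $t=0$, where
\[
Q(t):=\sum_i\frac{(u_i(t)-w(t))^2}{w(t)},
\qquad
G(t):=w(t)\,f\Big(\frac{|z(t)|}{w(t)}\Big).
\]
Both functions are smooth near $t=0$, because $0<w<1/n$.

\emph{Step 3: second derivatives.} All derivatives in $t$ are taken at zero.
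The functions $u_i(t)$ and $w(t)$ are affine, so \eqref{eq:first-order} gives
\[
Q''=\frac2w\sum_i\Big(\frac{u_i\delta e_i}{\alpha_iw}\Big)^2
\le\frac{128\,\delta^2U^2}{w^3}\sum_is_i^2
\le\frac{\delta^2U^2}{4w^3}.
\]
Next,
\[
G''=f'(U/w)\,|z|''+\frac{f''(U/w)}{w}\Big(|z|'-\frac{U\delta}{w}\Big)^2.
\]
Here $(|z|')^2\le|z'|^2$, $|z|''\le|z'|^2/U+|z''|$, and $f''(U/w)\le-1/2$.
Using $(a-b)^2\ge b^2/2-a^2$ and $\tau\le U\le w$, we obtain
\[
G''\le\frac{3|z'|^2}{\tau}+2|z''|-\frac{\delta^2U^2}{4w^3}.
\]
The last term cancels the bound on $Q''$. Moreover,
$|z'|^2=\tau'(w)^2\delta^2+\sum_i\|h_i\|^2$ and $|z''|=\tau''(w)\delta^2$. On
$(0,1/n)$ the function $\tau$ is a multiple of $w^{5/4}$, so
$\tau'(w)^2/\tau(w)=5\tau''(w)$. Therefore
\[
Q''+G''-18\tau''(w)\delta^2
\le\frac3{\tau(w)}\sum_i\|h_i\|^2-\tau''(w)\delta^2.
\]

\emph{Step 4: counting.} By \eqref{eq:midpoint}, the sum of the left-hand sides
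over $y\in A$ is nonnegative. On $[v/2,v)$ we have
$\tau(w)\ge\theta^2n^{1/4}(v/2)^{5/4}$ and
$\tau''(w)\ge\frac5{16}\theta^2n^{1/4}v^{-3/4}$. Since
$\sum_y\delta(y)^2=1$, the bound \eqref{eq:small-correction} yields
$(nv)^{1/2}\le Cn/|A|$. This is \eqref{eq:dyadic-count}.

For $v=2^{-j}/n$ with $j\ge0$, the columns in $A$ contribute at most
$Cn^{1/4}2^{-j/4}$ to the sum in \eqref{eq:round-count}. Columns of mass at
least $1/n$ satisfy $w^{3/4}\le n^{1/4}w$, so together they contribute at most
$n^{1/4}$. Summing over $j$ proves \eqref{eq:round-count}.
\end{proof}

We return to compact metric spaces.

\begin{theorem}[Decomposition of Dominated Plans]\label{thm:dominated}
Let $\bg$ be a tuple with second marginal $\nu$. Suppose that
$\gamma_i\le\mu_i\otimes\nu$ for finite measures $\mu_i$ on $X_i$. Then $\bg$
has a decomposition with
\[
\E H(\widehat\nu)\le\log\sum_{i=1}^p\mu_i(X_i)+C.
\]
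\end{theorem}

\begin{proof}
Suppose first that the spaces are finite, and discard the points not charged by
$\mu_i$. We proceed in rounds $k=0,1,\ldots$. Round $k$ applies
Lemma~\ref{lem:round}, with the measures $64^k\mu_i$, to the columns that
remain. The resulting regular columns are set aside for good, and the other
nonzero columns pass to the next round. Each round preserves the mean and the
first marginals. Once $64^k\mu_i(x)\ge1$ for all $i$ and $x$, every nonzero
column is regular by (N2). The procedure therefore ends with a decomposition of
$\bg$.

Let $W_k$ be the mass entering round $k$, so that $W_0=1$. Let $Z_k$ be the sum
of $N(\cdot,0)$ over the columns produced in that round, computed with
$64^k\mu_i$. The hypothesis, (N2), and \eqref{eq:round-potential} give
$\E Z_0\le18\theta^2$. The definition of regularity gives
$W_{k+1}\le Z_k/\theta$. By (N3) and \eqref{eq:round-potential},
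\[
\E Z_{k+1}\le\Big(\frac14+18\theta\Big)\E Z_k\le\frac12\,\E Z_k.
\]
Hence $\E W_k\le2^{-k}$.

Let $M_k\le W_k$ be the mass set aside in round $k$. By Jensen's inequality and
\eqref{eq:round-count}, the columns set aside in that round satisfy
\[
\sum w\log\frac1w
\le4M_k\log\frac{\sum w^{3/4}}{M_k}
\le M_k\log(64^kn)+C\sqrt{M_k}.
\]
Since $\sum_kM_k=1$, we conclude that
\[
\E H(\widehat\nu)\le\log n+\sum_{k\ge0}\big(k2^{-k}\log64+C2^{-k/2}\big)
\le\log n+C.
\]

For general spaces, push all measures forward by Borel maps of $X_i$ and $Y$
that have finite range and move points by at most $1/\ell$. This preserves the
domination and the number $n$. The finite case gives random tuples, whose laws
are probability measures on the compact space $\prod_i\P(X_i\times Y)$. Take a
weakly convergent subsequence as $\ell\to\infty$. Marginals and integrals of
continuous functions are continuous on this space, so the limit is the law of a
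decomposition of $\bg$. The entropy bound passes to the limit because $H$ is
nonnegative and lower semicontinuous.
\end{proof}

\section{The Entropy of Sparse Barycenters}\label{sec:main}

\begin{theorem}[Exact Sparsification]\label{thm:main}
Let $\bg$ be a feasible tuple with second marginal $\nu$. For every
$\eta\in\P(Y)$, and in particular for $\eta=\nu$,
\[
\I_\nu(\bg)-1\le\Hmin(\bg)\le
\I_\eta(\bg)+\log p+2\log\big(1+\I_\eta(\bg)\big)+C.
\]
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:lower}. For the upper bound, assume that
$\I:=\I_\eta(\bg)$ is finite. We cut $\bg$ into dominated pieces.

Let $\mathsf y\sim\nu$, and let $L$ be a nonnegative integer random variable
with
\[
\Prob(L>\ell\mid\mathsf y=y)=\max_i\gamma_i^y(q_i>e^\ell),
\qquad\ell=0,1,\ldots.
\]
Then $\E L\le1+\I$. Given $\mathsf y=y$, the variable $L$ stochastically
dominates $\lceil\log_+q_i(\cdot,y)\rceil$ under $\gamma_i^y$. The quantile
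coupling thus provides, for each $i$, a variable $\mathsf x_i$ such that
$(\mathsf x_i,\mathsf y)\sim\gamma_i$ and $q_i(\mathsf x_i,\mathsf y)\le e^L$.

Let $t_\ell:=\Prob(L=\ell)$, and let $\rho_\ell$ be the density of
$\Prob(\mathsf y\in\cdot\,,L=\ell)$ with respect to $\eta$. The measure
$\Prob((\mathsf x_i,\mathsf y)\in\cdot\,,L=\ell)$ is at most $e^\ell\xi_i$.
Hence the conditional law of $\mathsf x_i$ given $(\mathsf y,L)$ is at most
$e^J\nu_i$, where
\[
J:=L+\big\lceil\log_+\big(1/\rho_L(\mathsf y)\big)\big\rceil.
\]
As $J$ is a function of $(\mathsf y,L)$, the same bound holds given
$(\mathsf y,J)$.

We have $\log_+(1/\rho_\ell)\le\log(1/t_\ell)+t_\ell/\rho_\ell$ and
$\E[t_L/\rho_L(\mathsf y)]\le1$. Therefore $\E J\le\E L+H(L)+2$, where $H(L)$
is the entropy of the law of $L$. Comparison with a geometric law shows that a
nonnegative integer variable of mean $a$ has entropy at most $1+\log(1+a)$.
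Applying this to $L$ and then to $J$ gives
\begin{equation}\label{eq:labels}
\E J+H(J)\le\I+2\log(1+\I)+C.
\end{equation}

Let $\gamma_i^j$ be the law of $(\mathsf x_i,\mathsf y)$ given $J=j$. These
measures form a tuple $\bg^j$ whose second marginal $\nu^j$ satisfies
$\gamma_i^j\le e^j\nu_i\otimes\nu^j$. Theorem~\ref{thm:dominated} gives
decompositions $\widehat{\bg}^j$, which we take to be independent, with mean
entropy at most $j+\log p+C$. Then $\sum_j\Prob(J=j)\widehat{\bg}^j$ is a
decomposition of $\bg$. By \eqref{eq:mixing}, its mean entropy is at most
$\E J+H(J)+\log p+C$, and \eqref{eq:labels} gives the result.
\end{proof}

For a cost level $D\in\R$, define
\begin{align*}
\mathsf H(D)&:=\inf\Big\{H(\nu):\nu\in\P(Y),\
\sum_i\lambda_i\OT_{c_i}(\nu_i,\nu)\le D\Big\},\\
\mathsf I(D)&:=\inf\big\{\I_\eta(\bg):\eta\in\P(Y),\
\bg\text{ feasible},\ \Cost(\bg)\le D\big\}.
\end{align*}

\begin{corollary}[Least Entropy at a Given Cost]\label{cor:least}
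For every $D$,
\[
\mathsf I(D)-1\le\mathsf H(D)\le
\mathsf I(D)+\log p+2\log(1+\mathsf I(D))+C.
\]
\end{corollary}

\begin{proof}
If $\nu$ is admissible for $\mathsf H(D)$, then optimal plans from the $\nu_i$
to $\nu$ form a tuple with $\Cost(\bg)\le D$ and $\Hmin(\bg)\le H(\nu)$.
Lemma~\ref{lem:lower} gives the lower bound.

Conversely, let $(\eta,\bg)$ be admissible for $\mathsf I(D)$ with finite
profile, and take the decomposition constructed in Theorem~\ref{thm:main}. The
random vector $(\Cost(\widehat{\bg}),H(\widehat\nu))\in\R^2$ is integrable. Its
mean lies in the convex hull of its values, so it is a convex combination of at
most three of them. The same combination of the corresponding tuples is
feasible and has cost $\Cost(\bg)\le D$. By \eqref{eq:mixing}, its second
marginal has entropy at most $\E H(\widehat\nu)+\log3$.
\end{proof}

The same level $D$ appears in all three terms, and the error does not involve
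the size or regularity of the costs. In particular, every solution of the
fixed-reference problem yields a discrete measure with no larger transport
cost, whose entropy is controlled through \eqref{eq:profile-kl}.

\begin{remark}[Sharpness]
Let $\nu$ be uniform on $Y=\{1,\ldots,k\}\times\mathbb F_2^r$, and let
$\ell_1,\ldots,\ell_p$ be the $p=2^r-1$ nonzero linear forms on
$\mathbb F_2^r$. Let $\gamma_i$ couple $(a,z)\in Y$ with $(a,\ell_i(z))$. Every
decomposition is carried by the same graphs, so Fourier inversion forces
$\widehat\nu=\nu$. Thus $\Hmin(\bg)=\log(k(p+1))$, whereas
$\gamma_i\le2k\,\nu_i\otimes\nu$ and $\I_\nu(\bg)=\log(2k)$. Hence
Theorem~\ref{thm:dominated} is sharp up to the additive constant, and the
coefficient of $\log p$ in Theorem~\ref{thm:main} cannot be reduced. A term of
order $\log(1+\I)$ is needed already for $p=1$ \cite{LEG}.
\end{remark}

\begin{remark}[Why Size Is Measured by Entropy]
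The number of atoms cannot be bounded in the same way. Let $p=1$, let $x$ be a
uniform $k$-element subset of $\{1,\ldots,2k\}$, and let $y$ be a uniform
element of $x$. Then $\gamma_1\le2\nu_1\otimes\nu$. In any decomposition the
support of $\widehat\nu$ meets every $k$-element set, so it has more than $k$
points.
\end{remark}

\section{Barycenters on a Sampled Support}\label{sec:sampling}

Let $y_1,\ldots,y_m$ be independent with law $\eta$, and let
$\eta_m:=m^{-1}\sum_j\delta_{y_j}$. We compare $\EBC_{\epsilon,\eta_m}$ with
the capacity-constrained values
\[
\CBC_{\epsilon,\eta}(K):=
\inf\{\F_{\epsilon,\eta}(\bg):\bg\text{ feasible},\
\gamma_i\le K\xi_i\text{ for all }i\},\qquad K\ge1.
\]
Fix a feasible tuple with densities $q_i\le K$, and let
$\rho:=\mathrm d\nu/\mathrm d\eta\le K$. On $X:=\prod_iX_i$, define
\[
\pi_y:=\rho(y)\,\gamma_1^y\otimes\cdots\otimes\gamma_p^y,
\qquad
\overline\pi:=\int_Y\pi_y\d\eta(y).
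\]
Let $\pi(\mathrm dx,\mathrm dy):=\pi_y(\mathrm dx)\,\eta(\mathrm dy)$. Under
$\pi$, the pair $(x_i,y)$ has law $\gamma_i$, and the $x_i$ are conditionally
independent given $y$. The next lemma reproduces all $p$ marginals of $\pi_y$
by a single density whose mean square grows only linearly in $p$.

\begin{lemma}[Control Variates]\label{lem:control}
There is a Borel function $(y,x)\mapsto k_y(x)$ such that, for $\eta$-almost
every $y$ and every $i$, the measures $k_y\overline\pi$ and $\pi_y$ have the
same marginal on $X_i$. Moreover, $\int k_y\d\eta(y)=1$ in
$L^2(\overline\pi)$, and
\[
\int_Y\|k_y\|_{L^2(\overline\pi)}^2\d\eta(y)\le\kappa:=4pK\log(eK).
\]
\end{lemma}

\begin{proof}
Let $\A\subset L^2(\overline\pi)\subset L^2(\pi)$ be the closure of the
functions $\Phi(x)=\sum_i\varphi_i(x_i)$ with $\varphi_i\in C(X_i)$. Let $\Pi$
be the orthogonal projection onto $\A$, and let $(\Phi_l)$ be an orthonormal
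basis of $\A$. For $t\ge0$, put $B:=\{\rho>t\}$ and
\[
\Lambda(t):=\sum_l\int_B\E_\pi[\Phi_l\mid y]^2\d\nu(y).
\]
By Parseval's identity, $\Lambda(t)$ is also the sum of $\|\Pi z\|^2$ over any
orthonormal basis of $L^2(B,\nu)\subset L^2(\pi)$.

We first bound $\Lambda(t)$. Let $a_i(x):=\int_Bq_i(x,y)\d\eta(y)$, and let
$S_i:L^2(a_i\nu_i)\to L^2(B,\nu)$ be the contraction
$S_i\varphi(y)=\int\varphi\d\gamma_i^y$. Its squared Hilbert--Schmidt norm is
\[
D_i=\int_{X_i\times B}\frac{q_i(x,y)^2}{a_i(x)\rho(y)}\d\xi_i.
\]
For $t>0$ we have $q_i/\rho\le K/t$ on $B$, so $D_i\le K/t$. For $t=0$ we have
$a_i=1$, so $D_i\le K$.

Let $V$ be spanned by the eigenvectors of all the operators $S_iS_i^*$ with
eigenvalue greater than $1/2$. Then $\dim V\le2\sum_iD_i$. If $z\perp V$, then
$S_i^*z$ lies in the spectral subspace of $S_i^*S_i$ for $[0,1/2]$. Hence
\[
\langle z,S_i\varphi_i\rangle^2
\le2\|S_i^*z\|^2\langle\varphi_i,(I-S_i^*S_i)\varphi_i\rangle
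=2\|S_i^*z\|^2\int_B\Var_\pi(\varphi_i\mid y)\d\nu.
\]
Conditional independence gives
$\sum_i\Var_\pi(\varphi_i\mid y)\le\E_\pi[\Phi^2\mid y]$. By the
Cauchy--Schwarz inequality,
$\langle z,\Phi\rangle^2\le2\|\Phi\|^2\sum_i\|S_i^*z\|^2$, and so
$\|\Pi z\|^2\le2\sum_i\|S_i^*z\|^2$. On $V$ we use $\|\Pi z\|\le\|z\|$. Summing
over bases of $V$ and $V^\perp$ gives $\Lambda(t)\le4\sum_iD_i$. Since
$\Lambda$ is nonincreasing, $\Lambda(t)\le4pK\min(1,1/t)$.

Now define $T:\A\to L^2(\eta)$ by $T\Phi(y):=\rho(y)\E_\pi[\Phi\mid y]$. Its
squared Hilbert--Schmidt norm is $\int_0^K\Lambda(t)\d t\le\kappa$. Thus $T$
has a kernel $k_y\in\A$ with the stated bound, and
$\int\Phi k_y\d\overline\pi=\int\Phi\d\pi_y$ for $\eta$-almost every $y$.
Testing with countable dense subsets of the spaces $C(X_i)$ gives the identity
of the marginals. Finally, $\int k_y\d\eta=T^*1=1$, because $1\in\A$.
\end{proof}

Write $[m]:=\{1,\ldots,m\}$, and let $\|\cdot\|_1$ be the total variation norm
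of a signed measure. The next lemma is a version of the rounding step in
\cite{AWR}.

\begin{lemma}[Repair of the Marginals]\label{lem:repair}
Let $\sigma$ be a finite signed measure on $X\times[m]$ such that the marginal
of $|\sigma|$ on each $X_i$ is absolutely continuous with respect to $\nu_i$.
Let $\sigma_i$ and $\sigma_{X_i}$ be its marginals on $X_i\times[m]$ and $X_i$.
There is a feasible tuple $\widetilde{\bg}$ on the spaces $X_i\times[m]$ with
\[
\|\widetilde\gamma_i-\sigma_i\|_1
\le6\|\sigma_-\|_1+5\|\sigma_{X_i}-\nu_i\|_1
\qquad\text{for every }i.
\]
\end{lemma}

\begin{proof}
Let $\beta_i$ be the marginal of $\sigma_+$ on $X_i\times[m]$. Denote its first
marginal by $s_i\nu_i$, its second marginal by $\beta$, and its mass by $Z$.
Put $e_i:=\int|s_i-1|\d\nu_i$. Then
$|Z-1|\le e_i\le\|\sigma_-\|_1+\|\sigma_{X_i}-\nu_i\|_1$. Choose a probability
measure $\widetilde\nu\ge\beta/\max(1,Z)$ on $[m]$, the same for all $i$. The
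measure
\[
\beta_i':=\frac{\beta_i}{\max(1,s_i)\max(1,Z)}
\]
has marginals below $\nu_i$ and $\widetilde\nu$, and its mass is at least
$1-2e_i$. In particular, $\|\beta_i-\beta_i'\|_1\le3e_i$. If its mass is less
than one, add the product of its two marginal deficits, divided by their common
mass. This gives a coupling $\widetilde\gamma_i$ of $\nu_i$ and
$\widetilde\nu$ within distance $5e_i$ of $\beta_i$. It remains to note that
$\|\beta_i-\sigma_i\|_1\le\|\sigma_-\|_1$.
\end{proof}

\begin{theorem}[Sampling the Reference]\label{thm:sampling}
Let $M:=\sum_i\lambda_i\|c_i\|_\infty$. For $\epsilon\ge0$, $m\ge2$, and
$1\le K\le m$,
\[
\CBC_{\epsilon,\eta}(m)\le\E\,\EBC_{\epsilon,\eta_m}
\le\CBC_{\epsilon,\eta}(K)+C(M+\epsilon\log m)\,\omega,
\]
where
\[
\omega:=\min\bigg\{\frac{pK\log(eK)}{m},\sqrt{\frac Km}\bigg\}.
\]
\end{theorem}

\begin{proof}
The sampled problem can be posed on $[m]$, with uniform reference $\upsilon$
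and costs $c_i(x,y_j)$. Indeed, merging equal sample points does not increase
relative entropy, and splitting them evenly preserves it. In this form the
feasible set does not depend on the sample, and the objective is continuous in
the sample, uniformly over the plans. We can therefore choose nearly optimal
plans measurably.

Regarded as measures on $X_i\times Y$, these plans are at most
$m\,\nu_i\otimes\eta_m$. Their means form a feasible tuple bounded by $m\xi_i$.
Linearity of the cost and joint convexity of relative entropy give the lower
bound.

For the upper bound, fix a feasible tuple with $q_i\le K$. Define
\[
\Delta_j:=\frac1{m-1}\sum_{l\ne j}(k_{y_l}-1),
\qquad
\sigma:=\frac1m\sum_{j=1}^m\big((1-\Delta_j)\pi_{y_j}\big)\otimes\delta_j.
\]
The function $\Delta_j$ is centered and independent of $y_j$. Hence the mean
cost of $\sigma_i$ equals the cost of $\gamma_i$. Since $(s-1)_+\le s^2$, we
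also have
\begin{equation}\label{eq:negative}
\E\|\sigma_-\|_1\le\E\int\Delta_1^2\d\overline\pi\le\frac{\kappa}{m-1}.
\end{equation}

We next show that the error in the first marginals is of second order. By
Lemma~\ref{lem:control}, the measures $\pi_{y_l}-\overline\pi$ and
$(k_{y_l}-1)\overline\pi$ have the same marginal on $X_i$. Thus
$\sigma_{X_i}-\nu_i$ is the marginal on $X_i$ of
\[
-\frac1{m(m-1)}\sum_{j\ne l}(k_{y_l}-1)(\pi_{y_j}-\overline\pi).
\]
Let $F(y_j,y_l)$ be the $\nu_i$-density of the marginal of the summand. The
marginal of $(k_{y'}-1)\pi_y$ has density
$q_i(x_i,y)\,\E_\pi[k_{y'}-1\mid x_i,y]$, and $F(y,y')$ is obtained by centering
this expression in $y$. Using $q_i^2\le Kq_i$, we get
\[
\E\|F(y_1,y_2)\|_{L^2(\nu_i)}^2\le K\kappa.
\]
The kernel $F$ has mean zero in each variable separately. Two summands are
therefore orthogonal unless they involve the same unordered pair of indices.
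Since $K\le\kappa$, it follows that
\[
\E\|\sigma_{X_i}-\nu_i\|_1\le\Big(\frac{2K\kappa}{m(m-1)}\Big)^{1/2}
\le\frac{C\kappa}{m}.
\]

If the second term is the smaller one in the definition of $\omega$, take
$\Delta_j=0$ instead. Then $\sigma\ge0$, and the density
$m^{-1}\sum_jq_i(\cdot,y_j)$ of $\sigma_{X_i}$ has mean one and variance at most
$K/m$. In either case, \eqref{eq:negative} and Lemma~\ref{lem:repair} give a
feasible tuple $\widetilde{\bg}$ on $[m]$ with
\begin{equation}\label{eq:repaired}
\E\|\widetilde\gamma_i-\sigma_i\|_1\le C\omega,
\qquad
\E\int\Delta_1^2\d\overline\pi\le C\omega.
\end{equation}
In particular, its mean cost is at most $\Cost(\bg)+CM\omega$.

It remains to estimate the entropy. Let $\chi(s):=s\log s$. For $0\le a\le m$
and $b\in\R$,
\begin{equation}\label{eq:chi}
\chi(a)\le\chi(b_+)+(1+\log m)\big(|a-b|+2/m\big).
\end{equation}
To see this, put $a'=\max(a,1/m)$. Then $\chi(a)\le\chi(a')+(\log m)/m$, and
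the tangent to the convex function $\chi$ at $a'$ has slope at most $1+\log m$
in absolute value.

With respect to $\nu_i\otimes\upsilon$, the density of $\widetilde\gamma_i$ is
at most $m$. The density of $\sigma_i$ at $(x_i,j)$ is the value at $(x_i,y_j)$
of $q_i(1-\overline\Delta_j)$, where
$\overline\Delta_j:=\E_\pi[\Delta_j\mid x_i,y]$. For $0\le q\le K$ and
$s\in\R$,
\[
\chi\big(q(1-s)_+\big)\le(1-s)\chi(q)-qs+(1+\log K)qs^2.
\]
This follows from $\chi(qt)=t\chi(q)+q\chi(t)$, together with
$\chi((1-s)_+)\le s^2-s$ and $(s-1)_+\le s^2$. We apply it with
$s=\overline\Delta_j$. The terms linear in $s$ have mean zero, because
$\Delta_j$ is centered and independent of $y_j$. Since $K\le m$ and
$\omega\ge1/m$, the bounds \eqref{eq:repaired} and \eqref{eq:chi} give
\[
\E\KL(\widetilde\gamma_i\mid\nu_i\otimes\upsilon)
\le\KL(\gamma_i\mid\xi_i)+C\omega\log m.
\]
Adding the cost and taking the infimum over $\bg$ proves the upper bound.
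\end{proof}

\begin{corollary}[Convergence of the Sampled Problem]\label{cor:lipschitz}
Let $\epsilon>0$. Suppose that every $c_i$ is $L$-Lipschitz in $y$ and that
every ball of radius $\epsilon/L$ in $Y$ has $\eta$-measure at least $v>0$. For
$m\ge e^3/v$,
\[
0\le\E\,\EBC_{\epsilon,\eta_m}-\EBC_{\epsilon,\eta}
\le C(M+\epsilon\log m)\,\frac{p\log(e/v)}{vm}.
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:gamage}, the logarithm of the optimal density
$q_i(x,\cdot)$ is $3L/\epsilon$-Lipschitz. This density has $\eta$-integral
one, so $q_i\le e^3/v$. Apply Theorem~\ref{thm:sampling} with $K=e^3/v$.
\end{proof}

For example, let $\eta$ have a density bounded below on a convex body in
$\R^d$. For $\epsilon\le1$, the error is then at most of order
$p\epsilon^{-d}/m$, up to logarithms. No assumption is made on the inputs or on
the dimension of the spaces $X_i$.

\begin{remark}[Optimality of the Order $K/m$]
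Let $p=2$, $\lambda_1=\lambda_2=1/2$, and $m\ge4k$. On
$Y=\{1,\ldots,k\}\times\{00,01,11\}$, let $\eta$ give mass $1/m$ to each point
$(a,01)$ and equal masses to the other points. Let $\nu_i$ be the image of
$\eta$ under $T_i(a,z_1z_2)=(a,z_i)$, and let
$c_i(x,y)=\mathbf 1_{\{x\ne T_iy\}}$. Then $\CBC_{0,\eta}(4k)=0$. Let $E$ be
the set of those $a$ for which $(a,01)$ is not sampled, so that $\E|E|\ge k/4$.
The two images of any measure on the sample give the same mass to
$E\times\{0\}$, while $\nu_1$ and $\nu_2$ differ there by $|E|/m$. Hence
$\E\,\EBC_{0,\eta_m}\ge k/(8m)$.
\end{remark}

\section{The Sampling Threshold in High Dimension}\label{sec:threshold}

Consider the inputs $\nu_i^{\otimes d}$, the reference $\eta^{\otimes d}$, and
the costs $\sum_{l=1}^dc_i(x^l,y^l)$. For $R>0$, let $V_{\epsilon,d}(R)$ be the
expected value of the corresponding sampled problem with
$m=\lceil e^{dR}\rceil$ points. For the original data, define
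\[
V_\epsilon(R):=\min\big\{\F_{\epsilon,\eta}(\bg):\bg\text{ feasible},\
\KL(\gamma_i\mid\xi_i)\le R\text{ for all }i\big\}.
\]
The minimum exists by compactness and lower semicontinuity. The function
$V_\epsilon$ is finite and convex on $[0,\infty)$, hence continuous on
$(0,\infty)$.

\begin{theorem}[Limit of the Sampled Problem]\label{thm:limit}
For every $\epsilon\ge0$ and $R>0$,
\[
\lim_{d\to\infty}\frac{V_{\epsilon,d}(R)}{d}=V_\epsilon(R).
\]
\end{theorem}

\begin{proof}
Take a feasible tuple for the product data with densities at most $m$, and
average its $d$ coordinate marginals. The result $\overline{\bg}$ is feasible
for the original data. Relative entropy with respect to a product measure is
superadditive and convex. Thus $d\KL(\overline\gamma_i\mid\xi_i)$ is at most
the relative entropy of the $i$th plan, which is at most $\log m$. The lower
bound in Theorem~\ref{thm:sampling} now gives
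$V_{\epsilon,d}(R)\ge d\,V_\epsilon((\log m)/d)$.

Conversely, let $0<R'<R'+a<R$, and let $\bg$ attain $V_\epsilon(R')$. Put
$R_i:=\KL(\gamma_i\mid\xi_i)$, and let $\pi\in\P(X\times Y)$ have the marginals
$\gamma_i$. Let $G$ be the event that $q_i^{\otimes d}\le e^{d(R_i+a)}$ for
every $i$. By the law of large numbers, $\pi^{\otimes d}(G)\to1$. Keep
$\pi^{\otimes d}$ on $G$, and on the complement replace $y$ by an independent
sample from $\eta^{\otimes d}$. This gives a feasible tuple whose $i$th density
is at most $1+e^{d(R_i+a)}$. Its objective is therefore at most
$d\,V_\epsilon(R')+d\epsilon a+o(d)$.

Apply Theorem~\ref{thm:sampling} with $K=1+e^{d(R'+a)}$. The error term tends
to zero because $K/m$ decays exponentially. Letting $a\downarrow0$ and then
$R'\uparrow R$ gives the matching upper bound.
\end{proof}

\begin{corollary}[Sharp Threshold]\label{cor:threshold}
Let $\epsilon>0$ and $R_*:=\max_i\KL(\gamma_{i,\epsilon}\mid\xi_i)$. For $R>0$,
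the limit of $V_{\epsilon,d}(R)/d$ equals $\EBC_{\epsilon,\eta}$ if
$R\ge R_*$, and is strictly larger if $R<R_*$.
\end{corollary}

\begin{proof}
The minimum defining $V_\epsilon(R)$ is attained, and $\bg_\epsilon$ is the
only minimizer without the entropy constraints. The two values therefore agree
exactly when $\bg_\epsilon$ satisfies those constraints.
\end{proof}

\begin{remark}[Sampling Acts as Regularization]
The tuple $(\xi_i)$ satisfies the entropy constraints strictly, so Lagrange
duality gives
\[
V_0(R)=\sup_{t_1,\ldots,t_p>0}
\Big\{\min_{\bg\text{ feasible}}
\Big[\Cost(\bg)+\sum_it_i\KL(\gamma_i\mid\xi_i)\Big]-R\sum_it_i\Big\}.
\]
The inner minimum is a fixed-reference problem with $\epsilon=\sum_it_i$,
weights $t_i/\epsilon$, and costs $\epsilon\lambda_ic_i/t_i$. Thus the
fixed-reference model describes the \emph{unregularized} barycenter on a
support drawn from $\eta^{\otimes d}$. Two references can be compared through
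their curves $V_0$: the lower curve gives the lower limiting cost for the same
number of samples.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The plan densities of the fixed-reference model measure the size of discrete
barycenters. Their information profile determines, up to logarithmic terms, the
least Shannon entropy at which a given cost can be reached. Bounds on the same
densities control the number of points that must be sampled from the reference.
In both cases the leading term is set by the most informative plan, although
the model penalizes a weighted average of the relative entropies.

Several quantitative questions remain. We do not know whether the coefficient
of $\log(1+\I)$ in Theorem~\ref{thm:main} can be lowered to one, as it can for a
single plan. In Theorem~\ref{thm:sampling}, we have not determined the optimal
dependence on $p$ or whether the logarithms are needed. Finally, our
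decomposition comes from a convex envelope, and the proof gives no efficient
way to compute it. An algorithm that rounds the continuous dual maximizers to a
sparse barycenter with no loss of cost would be of practical interest.

\begin{thebibliography}{99}
\small

\bibitem{AC}
M.~Agueh and G.~Carlier, Barycenters in the Wasserstein space,
\emph{SIAM J. Math. Anal.} 43 (2011).

\bibitem{AWR}
J.~Altschuler, J.~Weed, and P.~Rigollet, Near-linear time approximation
algorithms for optimal transport via Sinkhorn iteration,
\emph{Adv. Neural Inf. Process. Syst.} 30 (2017).

\bibitem{ABM}
E.~Anderes, S.~Borgwardt, and J.~Miller, Discrete Wasserstein barycenters:
optimal transport for discrete data, \emph{Math. Methods Oper. Res.} 84 (2016).

\bibitem{BF}
J.~Beck and T.~Fiala, ``Integer-making'' theorems,
\emph{Discrete Appl. Math.} 3 (1981).

\bibitem{CC}
G.~Calafiore and M.~C. Campi, Uncertain convex programs: randomized solutions
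and confidence levels, \emph{Math. Program.} 102 (2005).

\bibitem{CD}
S.~Chatterjee and P.~Diaconis, The sample size required in importance sampling,
\emph{Ann. Appl. Probab.} 28 (2018).

\bibitem{Clarkson}
K.~L. Clarkson, Las Vegas algorithms for linear and integer programming when
the dimension is small, \emph{J. ACM} 42 (1995).

\bibitem{CKQGK}
S.~Compton, D.~Katz, B.~Qi, K.~Greenewald, and M.~Kocaoglu, Minimum-entropy
coupling approximation guarantees beyond the majorization barrier,
\emph{Proc. AISTATS} (2023).

\bibitem{Cuff}
P.~Cuff, Distributed channel synthesis,
\emph{IEEE Trans. Inform. Theory} 59 (2013).

\bibitem{DK}
A.~Dembo and I.~Kontoyiannis, Source coding, large deviations, and approximate
pattern matching, \emph{IEEE Trans. Inform. Theory} 48 (2002).

\bibitem{G}
C.~M. Gamage, Continuous dual maximizers for fixed-reference
entropy-regularized Wasserstein barycenters, arXiv:2609.20316 (2026).

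\bibitem{Gcap}
C.~Gamage, Capacity-constrained Wasserstein barycenters: existence, duality,
and entropic regularization, arXiv:2609.19054 (2026).

\bibitem{HJMR}
P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan, The communication
complexity of correlation, \emph{IEEE Trans. Inform. Theory} 56 (2010).

\bibitem{KM}
J.~Korman and R.~J. McCann, Optimal transportation with capacity constraints,
\emph{Trans. Amer. Math. Soc.} 367 (2015).

\bibitem{LEG}
C.~T. Li and A.~El Gamal, Strong functional representation lemma and
applications to coding theorems, \emph{IEEE Trans. Inform. Theory} 64 (2018).

\bibitem{LGYS}
L.~Li, A.~Genevay, M.~Yurochkin, and J.~Solomon, Continuous regularized
Wasserstein barycenters, \emph{Adv. Neural Inf. Process. Syst.} 33 (2020).

\bibitem{LM}
S.~Lovett and R.~Meka, Constructive discrepancy minimization by walking on the
edges, \emph{SIAM J. Comput.} 44 (2015).

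\bibitem{SLY}
N.~Saldi, T.~Linder, and S.~Y\"uksel, Output constrained lossy source coding
with limited common randomness, \emph{IEEE Trans. Inform. Theory} 61 (2015).

\end{thebibliography}

\end{document}
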